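\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\auc}{\mathrm{AUC}}
\newcommand{\iauc}{\mathrm{IAUC}}
\newcommand{\roc}{\mathrm{ROC}}
\newcommand{\iroc}{\mathrm{IROC}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\So}{\mathcal{S}_0}
\newcommand{\Plr}{\mathcal{P}_{\rm lr}}
\newcommand{\Popt}{\mathcal{P}_{\rm opt}}
\newcommand{\Pall}{\mathcal{P}_{\rm all}}

\title{Continuous Ranking from Ordered Lists:\\ Minimax Bounds for the Integrated AUC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
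\maketitle

\begin{abstract}
In the \textit{continuous ranking} problem of Cl\'emen\c{c}on and Achab, a scoring function is evaluated by its integrated $\auc$ ($\iauc$). This criterion depends on the labels only through their order, and it was proposed to estimate it by comparing triples. We show that comparisons of any bounded size are insufficient, and we determine how large they must be. Suppose that $n$ objects are observed in independent lists of length $m$, each sorted by its hidden labels. For every VC major class of dimension $V\geq2$, an $\iauc$ regret of order $\sqrt{V/n}$ is attainable exactly when $m\gtrsim\log^2(n/V)$ under a monotone likelihood ratio condition, and exactly when $m\gtrsim(n/V)^{1/3}$ if the class is only known to contain an optimal scoring rule. In both cases we find the minimax regret up to universal constants for all $(n,m,V)$. Without assumptions, the critical length is $(n/V)^{1/2}n^{-o(1)}$, and for fixed $m$ the best ordering is not identifiable. The upper bounds are achieved by maximizing explicit rank statistics.
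\end{abstract}

\section{Introduction}

Suppose that objects have to be sorted by a continuous attribute $Y$, using only a vector of features $X$. Cl\'emen\c{c}on and Achab \cite{CA17} call this task \textit{continuous ranking} and treat it as a family of bipartite problems, one for each threshold on $Y$. They evaluate a scoring function by the average of its $\roc$ curves over all thresholds, the $\iroc$ curve, and by the area $\iauc$ under that curve. They also study when one scoring function is optimal at every threshold. Their statistical guarantee, of order $\sqrt{V/n}$ over a VC major class of dimension $V$, concerns a related criterion, the Kendall $\tau$. For the $\iauc$ they propose a $U$-statistic of degree three and leave its analysis open.

Both criteria use the labels only through their order. The Kendall $\tau$ can be learned by comparing pairs, and the proposed statistic suggests that triples do the same for the $\iauc$. This matters whenever $Y$ has no common scale, as when each batch of specimens is sorted by a different judge or measured with a different uncalibrated instrument. We therefore ask how many objects must be compared at once for the $\sqrt{V/n}$ guarantee to extend to the $\iauc$.

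We answer this question when the data consist of $N$ independent sorted lists of length $m$. With $n=Nm$ and $\eps=\sqrt{V/n}$, the results are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l|l}
Assumption & Minimax $\iauc$ regret & Length needed for regret $O(\eps)$\\ \hline
Monotone likelihood ratio & $\eps+\eps\log(e/\eps)\,m^{-1/2}$ & $\log^2(n/V)$\\
Optimal rule in the class & $\eps+\eps^{1/2}m^{-3/4}$ & $(n/V)^{1/3}$\\
None & $\eps+m^{-1}n^{-o(1)}$ & $(n/V)^{1/2}n^{-o(1)}$
\end{tabular}
\end{center}
The first two rows are exact up to universal constants. In particular, even when an optimal rule exists, no method learns it from independent triples at a worst-case rate better than $(V/n)^{1/4}$. The conditions in these two rows are presented as equivalent in \cite[Proposition 1]{CA17}. They are not, and the table measures the difference. In the last row a factor $\exp(O((\log\log n)^2))$ remains undetermined. It is tied to the $k$-deck problem in combinatorics.

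Empirical maximization of pairwise criteria is analyzed in \cite{CLV08}, and that of linear rank statistics in \cite{CS98} and \cite{CV08}, with all labels observed. Gneiting and Walz \cite{GW22} average $\roc$ curves with other weights, which lead to Spearman's coefficient. Minimax rates for partial rankings are known in parametric models, see \textit{e.g.} \cite{HOX14}. The work closest in spirit is that of Duchi, Mackey and Jordan \cite{DMJ13}, who show that common pairwise surrogate losses are inconsistent and restore consistency by aggregating a growing number of preferences. Our lower bounds apply to all learning rules, and they persist however many short lists are aggregated. We know of no earlier minimax bound for the $\iauc$.

Section \ref{sec:prelim} fixes the framework and section \ref{sec:rates} states the main theorems. The distributions behind the lower bounds are built in section \ref{sec:lower}, and the procedure behind the upper bounds in section \ref{sec:upper}. Proofs are gathered in the Appendix.

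\section{Notation and Preliminaries}\label{sec:prelim}

The letters $c,C$ stand for positive universal constants, and $a\asymp b$ means $cb\le a\le Cb$. We write $\I\{\cdot\}$ for indicators and $L(u)=\log(u/(1-u))$. The usual measurability conventions for suprema and maximizers are in force.

\subsection{The probabilistic framework}

Let $X$ take its values in a Euclidean space $\mathcal X$, with an arbitrary law $Q$, and let $Y$ have a continuous cdf $F_Y$. Then $U=F_Y(Y)$ is uniform on $[0,1]$. We set $F_x(u)=\Pb\{U\le u\mid X=x\}$. For a scoring function $s:\mathcal X\to\mathbb R$ and an independent copy $(X',U')$ of $(X,U)$, the criterion of \cite[Definition 2]{CA17} is
$$
\iauc(s)=\int_0^1\auc_u(s)\,du,\qquad
\auc_u(s)=\tfrac12+\tfrac12\E\big[\sgn(s(X')-s(X))\mid U\le u<U'\big].
$$
We fix a VC major class $\So$ of dimension $V\ge2$. This means that the sets $\{s>t\}$, with $s\in\So$ and $t\in\mathbb R$, have VC dimension $V$. The \textit{regret} of $s$ is
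$$\mathcal E(s)=\sup_{s'\in\So}\iauc(s')-\iauc(s).$$

\noindent{\bf Three models.} Let $\Pall$ be the set of all laws of $(X,Y)$ as above. Let $\Popt$ consist of those for which some $s^*\in\So$ is optimal in the sense of \cite[Definition 1]{CA17}, that is,
\begin{equation}\label{eq:opt}
s^*(x)\le s^*(x')\ \Rightarrow\ F_x(u)\ge F_{x'}(u)\quad\text{for all }u.
\end{equation}
In this case $\mathcal E(s)$ is the $L_1$ distance between the $\iroc$ curve of $s$ and the optimal one. Finally, let $\Plr$ consist of the laws for which the $F_x$ have densities $f_x$ and some $s^*\in\So$ satisfies
\begin{equation}\label{eq:lr}
s^*(x)\le s^*(x'),\ u<v\ \Rightarrow\ f_x(v)f_{x'}(u)\le f_x(u)f_{x'}(v).
\end{equation}
This is the monotone likelihood ratio property, assertion 4 of \cite[Proposition 1]{CA17}. Integrating \eqref{eq:lr} over $u\le w<v$ gives $F_x(w)\ge F_{x'}(w)$. Hence $\Plr\subset\Popt\subset\Pall$.

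\begin{definition}{\sc (Lists and minimax regret)}
A list of length $m\ge2$ is obtained by drawing $m$ independent copies of $(X,Y)$, sorting them by increasing label and retaining only the features $(X_{[1]},\ldots,X_{[m]})$. The minimax regret over a model $\mathcal P$ is
$$
\mathcal R_{N,m}(\mathcal P)=\inf_{\widehat s}\sup_{P\in\mathcal P}\E\,\mathcal E(\widehat s),
$$
where $\widehat s$ is any scoring function, in $\So$ or not, computed from $N\geq1$ independent lists.
\end{definition}
We always write $n=Nm$ and $\eps=\sqrt{V/n}$, and we assume $n\ge V$.

\subsection{The $\iauc$ as a covariance}

Let $\xi$ be uniform on $[0,1]$ and independent of everything else. The randomized rank of $x$ is
\begin{equation}\label{eq:T}
T_s(x,\xi)=(1-\xi)\,Q\{s<s(x)\}+\xi\,Q\{s\le s(x)\}.
\end{equation}
The variable $T_s=T_s(X,\xi)$ is uniform on $[0,1]$. Put $C_s(t,u)=\Pb\{T_s\le t,\,U\le u\}$.

\begin{lemma}\label{lem:cov}
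Let $\Lambda\in C^1([0,1])$, and let $g$ be either $L$ or a polynomial with $\int_0^1g=0$. Then
\begin{align}
\E[\Lambda(T_s)g(U)]&=\int_0^1\!\!\int_0^1(C_s(t,u)-tu)\,\Lambda'(t)g'(u)\,dt\,du,\label{eq:cov}\\
\E[T_s\,g(U)]&=\int_0^1\big(\auc_u(s)-\tfrac12\big)\,u(1-u)g'(u)\,du.\label{eq:weights}
\end{align}
In particular, $\iauc(s)=\frac12+\E[T_sL(U)]$.
\end{lemma}

\begin{remark}{\sc (On triples)}\label{rk:triples}
Lemma 1 of \cite{CA17} identifies $\iauc(s)$ with a concordance probability given $Y<Y''<Y'$. However, this conditioning gives $F_Y(Y'')$ the density $6u(1-u)$. That probability therefore equals $\int6u(1-u)\auc_u(s)\,du$, the population version of the coefficient in \cite{GW22}. The $\iauc$ puts more weight on extreme thresholds, and these drive our results.
\end{remark}

\section{Minimax rates for continuous ranking from lists}\label{sec:rates}

We begin with the two models in which an optimal scoring rule exists.

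\begin{theorem}\label{thm:main}
For every class $\So$ and all $N,m$ as above,
$$
\mathcal R_{N,m}(\Plr)\asymp\sqrt{\frac Vn}\left(1+\frac{\log(en/V)}{\sqrt m}\right),
\qquad
\mathcal R_{N,m}(\Popt)\asymp\sqrt{\frac Vn}+\left(\frac{V}{nm^3}\right)^{1/4}.
$$
A single learning rule attains both rates.
\end{theorem}

The general case involves a combinatorial quantity. Let $\ell(k)$ be the least $\ell$ for which two distinct words in $\{-1,+1\}^\ell$ contain every word of length at most $k$ equally often as a subsequence. Finding $\ell(k)$ is the \textit{$k$-deck problem}. Krasikov and Roditty \cite{KR97} and Dud\'ik and Schulman \cite{DS03} proved, respectively, the lower and upper bounds in
\begin{equation}\label{eq:deck}
ck^2\le\ell(k)\le\exp\big(C\log^2(2k)\big).
\end{equation}
See \cite{deck26} for a recent account.

\begin{theorem}\label{thm:all}
Let $k=\min\{m,\lceil\log_2(2N)\rceil\}$ and $k'=\min\{m,\log(2+N/V)\}$. Then
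$$
c\left(\sqrt{\frac Vn}+\frac{k}{m\,\ell(k)}\right)\le\mathcal R_{N,m}(\Pall)\le C\left(\sqrt{\frac Vn}+\frac1{mk'}\right).
$$
\end{theorem}

Thus $m\gtrsim\sqrt{n/V}/\log(en/V)$ suffices for a regret $O(\eps)$. By \eqref{eq:deck}, it is necessary that $m\gtrsim\sqrt{n/V}\exp(-C(\log\log n)^2)$ for large $n$. For fixed $m$, the minimax regret does not tend to zero.

\begin{remark}{\sc (On the remaining gap)}
We do not determine the exact order of $\mathcal R_{N,m}(\Pall)$. As $N\to\infty$, the two bounds become $c/\ell(m)$ and $C/m^2$. The gap is then precisely that of \eqref{eq:deck}, and an upper bound of smaller order would improve the result of \cite{KR97}.
\end{remark}

\begin{remark}{\sc (Observed labels)}
When the labels are observed, as in \cite{CA17}, the sample can be sorted into one list of length $n$. The lower bound $c\eps$ in Proposition \ref{prop:lower} below allows observed labels. The minimax $\iauc$ regret in that setting is therefore of exact order $\sqrt{V/n}$ in all three models.
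\end{remark}

\begin{remark}{\sc (Contrast with the Kendall $\tau$)}
Suppose that the sets $\{(x,x'):s(x)<s(x')\}$, $s\in\So$, have VC dimension $O(V)$, as they do for linear scoring functions. Splitting the lists at random into disjoint pairs yields at least $n/3$ i.i.d.\ comparisons. The classical VC inequality then gives a Kendall regret $O(\eps)$ for every $m\ge2$ and every law in $\Pall$, see \cite{CLV08}. Long lists are thus not needed for the Kendall $\tau$.
\end{remark}

\section{Distributions that short lists cannot separate}\label{sec:lower}

\subsection{When an optimal scoring rule exists}

Let $d=\lfloor V/2\rfloor$. Choose $2d$ points $x_{i,z}$, with $1\le i\le d$ and $z=\pm1$, that are shattered by the sets $\{s>t\}$. Given $h:[0,1]\to[-\frac12,\frac12]$ and $\sigma\in\{\pm1\}^d$, define $P_\sigma$ by letting $Y=U$ be uniform and setting
\begin{equation}\label{eq:family}
\Pb\{X=x_{i,z}\mid U=u\}=\frac{1+z\sigma_ih(u)}{2d}.
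\end{equation}
We write $\kappa(h)=\int_0^1hL$.

If $\int_0^1h=0$, then $X$ is uniform on the $2d$ points. The conditional density of $U$ is $1+h$ at the \textit{high} points $x_{i,\sigma_i}$ and $1-h$ at the \textit{low} points $x_{i,-\sigma_i}$. Some set $\{s^*>t\}$, with $s^*\in\So$, contains the high points and none of the low ones. Off the support of $X$, we take $f_x=1+h$ on this set and $f_x=1-h$ outside it. It follows that $P_\sigma\in\Popt$ if $\int_0^uh\le0$ for all $u$, and that $P_\sigma\in\Plr$ if $h$ is nondecreasing.

\begin{example}\label{ex:h}
Let $0<\delta\le1/(2m)$. We use three functions with integral zero.

\smallskip
\noindent$\bullet$ {\bf A weak global signal.} Let $h_0(u)=(\eps/5)\sgn(u-1/2)$. Then $P_\sigma\in\Plr$.

\smallskip
\noindent$\bullet$ {\bf A depleted tail.} Let $h_1=-1/2$ on $[0,\delta]$ and $h_1=\delta/(2-2\delta)$ on $(\delta,1]$. Again $P_\sigma\in\Plr$.

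\smallskip
\noindent$\bullet$ {\bf A rearranged tail.} Let $h_2=-1/2$ on $[0,\delta/2]$, $h_2=1/2$ on $(\delta/2,\delta]$ and $h_2=0$ on $(\delta,1]$. Then $P_\sigma\in\Popt$. Since $h_2$ is not monotone, no scoring function satisfies \eqref{eq:lr}. Replacing the points by disjoint cubes gives a counterexample with a density to the implication $2\Rightarrow4$ in \cite[Proposition 1]{CA17}.
\end{example}

The difference between the last two cases is that a depleted tail affects a list as soon as one label falls in $[0,\delta]$, whereas a rearranged tail requires two.

\begin{proposition}\label{prop:lower}
The following bounds hold, the first one even if the labels are observed:
$$
\mathcal R_{N,m}(\Plr)\ge c\eps,\qquad
\mathcal R_{N,m}(\Plr)\ge c\,\frac{\eps\log(e/\eps)}{\sqrt m},\qquad
\mathcal R_{N,m}(\Popt)\ge c\,\frac{\eps^{1/2}}{m^{3/4}}.
$$
\end{proposition}

\subsection{When no assumption is made}

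Without \eqref{eq:opt}, the tail can be arranged so that more than $k$ labels must fall in it before a list reveals anything. We do this by writing two words with the same $k$-deck into $[0,\delta]$. The singularity of $L$ at $0$ ensures that the $\iauc$ still tells them apart.

\begin{proposition}\label{prop:deck}
Let $1\le k\le m$ and $x_+\ne x_-$. There exist a number $\kappa_0\ge ck/(m\ell(k))$ and two laws $P_+,P_-\in\Pall$, with $X\in\{x_+,x_-\}$, such that:
\begin{enumerate}
\item under $P_\pm$, every $s$ satisfies $\iauc(s)=\frac12\pm\frac{\kappa_0}4\sgn(s(x_+)-s(x_-))$;
\item the laws of a list of length $m$ under $P_+$ and $P_-$ are within $2^{-k-1}$ in total variation, and they are equal if $k=m$.
\end{enumerate}
\end{proposition}

The case $k=m$ shows that the identity discussed in Remark \ref{rk:triples} cannot be repaired by raising the degree. The $\iauc$ is not the expectation of any kernel of finite degree that sees the labels only through their order.

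\section{Optimal ranking through list statistics}\label{sec:upper}

\subsection{The procedure}

Let $b_j(u)=\binom{m-1}{j-1}u^{j-1}(1-u)^{m-j}$ for $1\le j\le m$. These polynomials form a basis of the polynomials of degree less than $m$, and $mb_j$ is the density of the $j$-th uniform order statistic $U_{(j)}$.

\begin{center}
\fbox{\begin{minipage}{13cm}
\begin{center}{\sc Ranking from Lists}\end{center}
\begin{enumerate}
\item {\bf Input.} Lists $(X_{i,[1]},\ldots,X_{i,[m]})$ for $i\le N$, a polynomial $g=\sum_ja_jb_j$ with $\int_0^1g=0$, and $\Lambda\in C^1([0,1])$.
\item {\bf Pooling.} Define $\widehat T_s$ by \eqref{eq:T}, with $Q$ replaced by the empirical law $\widehat Q$ of all $n$ feature vectors.
\item {\bf Output.} A maximizer $\widehat s$ over $\So$ of
$$\widehat W(s)=\frac1n\sum_{i=1}^N\sum_{j=1}^ma_j\int_0^1\Lambda\big(\widehat T_s(X_{i,[j]},\xi)\big)\,d\xi.$$
\end{enumerate}
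\end{minipage}}
\end{center}
A maximizer exists because $\widehat W$ takes finitely many values. We make no claim about the cost of finding it. Given the labels of a list, the $X_{[j]}$ are independent, and $X_{[j]}$ has the law of $X$ given $U=U_{(j)}$. The population version of $\widehat W$ is therefore
$$W(s)=\E[\Lambda(T_s)g(U)].$$

Our choices of $g$ start from the truncations of the series of $L$:
\begin{equation}\label{eq:gr}
g_r(u)=\sum_{i=1}^{r-1}\frac{u^i-(1-u)^i}{i},\qquad u(1-u)g_r'(u)=1-u^r-(1-u)^r.
\end{equation}
We denote by $a_j^0$ the coefficients of $g_m$ in the basis $(b_j)$. They are a two-sided version of Savage's scores \cite{Sav56}.

\medskip
\noindent{\bf Tuning A (an optimal rule exists).} Take
$$
g(u)=g_m(u)+\sqrt m\,\big(u^{m-1}-(1-u)^{m-1}\big),\qquad
\Lambda(t)=t+\frac1m\log\frac{t+\eps^2}{1-t+\eps^2}.
$$
The last object of each list receives a bonus $\sqrt m$ and the first a penalty $\sqrt m$. This weights the extreme thresholds more than the $\iauc$ does. It causes no bias, because $s^*$ is optimal at every threshold. The logarithmic term in $\Lambda$ is used only for $\Plr$.

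\medskip
\noindent{\bf Tuning B (no assumption).} Take $\Lambda(t)=t$ and
$$
J=\min\Big\{\Big\lfloor\frac{m+1}2\Big\rfloor,\ 1+\Big\lfloor\frac{\max\{0,\log(N/V)\}}{16}\Big\rfloor\Big\},\qquad q=\Big\lfloor\frac m{2J-1}\Big\rfloor.
$$
Let $p_l$ be the Legendre polynomials on $[0,1]$, normalized by $p_l(1)=1$. Define $p$, the coefficients $\rho_l$ and $g$ by
$$
p=\frac1{J^2}\sum_{l=0}^{J-1}(2l+1)p_l,\qquad\rho(z)=zp(z)^2=\sum_{l=1}^{2J-1}\rho_lz^l,\qquad g=\sum_{l=1}^{2J-1}\rho_l\,g_{ql}.
$$
This is a generalized jackknife \cite{SGO71} across list lengths. The use of a polynomial of logarithmic degree to trade bias for variance comes from entropy estimation \cite{JVHW15,WY16}.

\subsection{Statistical guarantees}

The first result controls the fluctuations of the criterion. In particular, the bonus in Tuning A costs only a constant factor.

\begin{proposition}\label{prop:dev}
Let $B=m^{-1}\sum_j|a_j-a_j^0|$. If $\Lambda(t)=t$, then
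$$\E\sup_{s\in\So}|\widehat W(s)-W(s)|\le C\big(\eps+B\sqrt{V/N}\big).$$
Under Tuning A, the left-hand side is at most $C\eps$.
\end{proposition}

The second result converts a deficit in $W$ into a regret.

\begin{proposition}\label{prop:transfer}
Use Tuning A. Let $s^*\in\So$ satisfy \eqref{eq:opt}, let $s$ be any scoring function, and put $\Gamma=W(s^*)-W(s)$. Then $\Gamma\ge0$ and
$$\mathcal E(s)\le3\Gamma+14\,m^{-3/4}\sqrt\Gamma.$$
If $s^*$ satisfies \eqref{eq:lr}, we also have
$$\mathcal E(s)\le3\Gamma+8\eps+192\,m^{-1/2}\,\Gamma\log(e/\eps).$$
\end{proposition}

\section{Conclusion}

The $\sqrt{V/n}$ guarantee of \cite{CA17} extends from the Kendall $\tau$ to the $\iauc$, and its order cannot be improved. When labels can be compared only within independent lists, the extension requires lists whose length grows with the sample size. The required length is a squared logarithm under a monotone likelihood ratio, a cube root when an optimal rule exists, and nearly a square root in general. The exact subpolynomial factor in the last case remains open.

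\section*{Appendix - Technical Proofs}

\subsection*{Proof of Lemma \ref{lem:cov}}
Since $\E g(U)=0$, \eqref{eq:cov} is Hoeffding's covariance identity. The integral converges for $g=L$ because $|C_s(t,u)-tu|\le\min\{u,1-u\}$. By antisymmetry, $\sgn(s(X')-s(X))$ has integral zero on $\{U\le u,\,U'\le u\}$. Hence
\begin{align*}
u(1-u)\big(\auc_u(s)-\tfrac12\big)&=\tfrac12\E\big[\sgn(s(X')-s(X))\I\{U\le u\}\big]\\
&=\E\big[(\tfrac12-T_s)\I\{U\le u\}\big]=\int_0^1(C_s(t,u)-tu)\,dt.
\end{align*}
This gives \eqref{eq:weights}. The last assertion follows from $u(1-u)L'(u)=1$. \qed

\subsection*{Proof of Proposition \ref{prop:lower}}
We follow Assouad's method, see \cite[Chapter 2]{Tsy09}. The Hellinger distance $H$, defined by $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$, dominates total variation, and $H^2$ is subadditive over products. Note that $d\ge V/3$.

\medskip
\noindent{\bf Reduction to testing.} Suppose that $\int h=0$ and $\kappa(h)>0$. Suppose also that the laws of the data under $P_\sigma$ and $P_{\sigma'}$ satisfy $H^2\le1/4$ whenever $\sigma$ and $\sigma'$ differ in one coordinate. We claim that every learning rule satisfies
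\begin{equation}\label{eq:assouad}
\max_\sigma\E_\sigma\,\mathcal E(\widehat s)\ge\kappa(h)/128.
\end{equation}
Let $A(s)$ be the fraction of the $d^2$ pairs of a high and a low point that $s$ orders correctly, ties counting one half. The mean of $T_s$ is $1/4+A(s)/2$ on the high points and $3/4-A(s)/2$ on the low points. On these two sets, $\E[L(U)\mid X]$ equals $\kappa(h)$ and $-\kappa(h)$. Lemma \ref{lem:cov} gives $\iauc(s)=\frac12+\frac{\kappa(h)}2(A(s)-\frac12)$. Since $A(s^*)=1$, we have $\mathcal E(s)=\kappa(h)(1-A(s))/2$.

Set $\widehat\sigma_i=1$ if $\widehat s(x_{i,1})\ge\widehat s(x_{i,-1})$ and $\widehat\sigma_i=-1$ otherwise. Let $I=\{i:\widehat\sigma_i\ne\sigma_i\}$. Every $i\in I$ satisfies $\widehat s(x_{i,\sigma_i})\le\widehat s(x_{i,-\sigma_i})$. For $i,j\in I$, at least one of
$$\widehat s(x_{i,\sigma_i})\le\widehat s(x_{j,-\sigma_j}),\qquad\widehat s(x_{j,\sigma_j})\le\widehat s(x_{i,-\sigma_i})$$
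therefore holds. Hence $1-A(\widehat s)\ge|I|^2/(4d^2)$. When $\sigma$ is uniformly distributed, the bound on $H$ shows that each $i$ belongs to $I$ with probability at least $1/4$. Jensen's inequality gives $\E|I|^2\ge d^2/16$, which proves \eqref{eq:assouad}.

From now on, $\sigma$ and $\sigma'$ differ only at coordinate $i$.

\medskip
\noindent{\bf The global signal.} We have $(\sqrt{1+\gamma}-\sqrt{1-\gamma})^2\le2\gamma^2$ for $|\gamma|\le1$. For $h_0$, the laws of $n$ labelled observations thus satisfy $H^2\le2n\eps^2/(25d)\le1/4$. Since $\kappa(h_0)=(2\log2)\eps/5$, the first bound follows.

\medskip
\noindent{\bf The information in one list.} Let $h=h_r$ with $r\in\{1,2\}$, and put $\lambda=m\delta\le1/2$. We show that the laws of one list under $P_\sigma$ and $P_{\sigma'}$ satisfy
\begin{equation}\label{eq:hell}
H^2\le C\lambda^{2r}/d.
\end{equation}
Let $b\in[0,\delta]$ be the value of $h$ on $(\delta,1]$, and let $\pi_\sigma(x_{j,z})=(1+z\sigma_jb)/(2d)$. The number $K$ of labels in $[0,\delta]$ is binomial with parameters $(m,\delta)$. Given $K$, the last $m-K$ entries of the list are i.i.d.\ with law $\pi_\sigma$ and independent of the first $K$. Write $\Pi_{\sigma,\tau}$ for the law obtained by generating the first $K$ entries under $P_\sigma$ and the others from $\pi_\tau$. We must compare $\Pi_{\sigma,\sigma}$ with $\Pi_{\sigma',\sigma'}$.

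Fix $\tau$. The density of $\Pi_{\sigma,\tau}$ with respect to $\pi_\tau^{\otimes m}$ has the form $D_\sigma=\sum_k\Pb\{K=k\}D_{k,\sigma}$, where $D_{k,\sigma}$ depends on the first $k$ entries. It has three properties.
\begin{itemize}
\item Since $1+|h|\le3/2$ and $1-b\ge3/4$, we have $0\le D_{k,\sigma}\le2^k$. Also $D_{0,\sigma}=1$, so that $D_\sigma\ge\Pb\{K=0\}\ge1/2$.
\item We have $D_{k,\sigma}=D_{k,\sigma'}$ unless one of the first $k$ entries is $x_{i,\pm1}$. This event has probability at most $k/d$ under $\pi_\tau^{\otimes m}$.
\item If $r=2$, then $D_{1,\sigma}=1$, because $b=0$ and $\int_0^\delta h_2=0$.
\end{itemize}
In $L_2(\pi_\tau^{\otimes m})$ we therefore get
$$
\sqrt2\,H(\Pi_{\sigma,\tau},\Pi_{\sigma',\tau})\le\|D_\sigma-D_{\sigma'}\|_2\le\sum_{k\ge r}\frac{\lambda^k}{k!}\,2^k\sqrt{\frac kd}\le\frac{e(2\lambda)^r}{\sqrt d}.
$$
For $r=2$, $\pi_\tau$ does not depend on $\tau$, and \eqref{eq:hell} is proved. For $r=1$, conditioning on $K$ and on the first $K$ entries gives
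$$H^2(\Pi_{\sigma',\sigma},\Pi_{\sigma',\sigma'})\le mH^2(\pi_\sigma,\pi_{\sigma'})\le2mb^2/d\le2\lambda^2/d,$$
and \eqref{eq:hell} follows from the triangle inequality.

\medskip
\noindent{\bf Choice of $\delta$.} Suppose that $N\ge V$, and take $\delta=c_0m^{-1}(V/N)^{1/(2r)}$. For a small universal constant $c_0\le1/e$, \eqref{eq:hell} shows that \eqref{eq:assouad} applies. For $r=1$, we have $\delta=c_0\eps/\sqrt m$ and
$$\kappa(h_1)=-\big(\tfrac12+b\big)\int_0^\delta L\ge\frac\delta2\log\frac1\delta\ge\frac\delta2\log\frac e\eps.$$
For $r=2$, we have $\delta=c_0\eps^{1/2}m^{-3/4}$ and
$$\kappa(h_2)=\frac12\int_0^{\delta/2}\big(L(u+\delta/2)-L(u)\big)\,du\ge\frac{\log2}4\,\delta.$$
These are the second and third bounds. If $N<V$, then $m>\eps^{-2}$ and both follow from the first bound. \qed

\subsection*{Proof of Proposition \ref{prop:deck}}
Let $w\ne w'$ be words of length $\ell=\ell(k)$ with the same subsequence counts up to length $k$. These counts are the coefficients of degree at most $k$ in $\prod_i(1+y_{w_i})$, where $y_+$ and $y_-$ are noncommuting variables. Each factor is invertible as a formal series, so a common first letter could be cancelled. By minimality of $\ell$, we may thus assume $w_1=1$ and $w_1'=-1$.

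Put $\delta=k/(6m)$ and $\eta=\delta/(\ell+1)$. Let $t\in[0,1/8]$ and $b\in[-1/2,1/2]$ be parameters to be chosen. Define $h_w$ to equal $w_i/2$ on $(\eta(t+i-1),\eta(t+i)]$ for $1\le i\le\ell$, zero on the rest of $[0,\delta]$, and $b$ on $(\delta,1]$. Define $h_{w'}$ likewise. For each of these two functions $h$, let $Y=U$ be uniform and $\Pb\{X=x_\pm\mid U=u\}=(1\pm h(u))/2$.

\medskip
\noindent{\bf The lists are close.} For an interval $I$, consider the formal series
$$
\Phi(I)=1+\sum_{j\ge1}\sum_{z\in\{\pm1\}^j}\left(\int_{u_1<\cdots<u_j\text{ in }I}\ \prod_{i=1}^j\frac{1+z_ih(u_i)}2\,du\right)y_{z_1}\cdots y_{z_j}.
$$
This is the signature of a monotone path, whose probabilistic interpretation is used in \cite{CDNX17}. If $I_2$ immediately follows $I_1$, splitting according to the number of $u_i$ in $I_1$ gives Chen's identity $\Phi(I_1\cup I_2)=\Phi(I_1)\Phi(I_2)$, see \cite{Chen57}. An interval of length $\eta$ on which $h=\pm1/2$ has a series $1+B_\pm$, where $B_\pm$ has no constant term. Hence, for $h_w$,
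$$
\Phi([0,\delta])=\Phi_{\rm left}\,\prod_{i=1}^\ell(1+B_{w_i})\,\Phi_{\rm right},
$$
where the outer factors do not depend on $w$. Expanding the product shows that the terms of degree at most $k$ depend only on the subsequence counts of $w$ up to length $k$. They are thus the same for $w'$.

Let $K$ be the number of labels of a list in $[0,\delta]$. The coefficients of degree $j$ in $\Phi([0,\delta])$, multiplied by $j!/\delta^j$, give the law of the first $j$ entries conditionally on $K=j$. The other entries are independent of these, with a law depending only on $b$. The two list laws therefore agree conditionally on $K=j$ for each $j\le k$. Their total variation distance is at most $\Pb\{K>k\}$. This probability vanishes if $k=m$, and in general
$$\Pb\{K>k\}\le\frac{(m\delta)^{k+1}}{(k+1)!}\le(e/6)^{k+1}\le2^{-k-1}.$$

\noindent{\bf The criteria differ.} Let $\omega(v)=(w_{\lceil v\rceil}-w'_{\lceil v\rceil})/2$. Then $|\omega|\le1$, $\omega=1$ on $(0,1]$, and
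$$f(t):=\kappa(h_w)-\kappa(h_{w'})=\eta\int_0^\ell\omega(v)L(\eta(v+t))\,dv.$$
The function $f$ is continuous on $[0,1/8]$. On $(0,1/2]$ we have $L''\le0$ and $1/u\le L'(u)\le2/u$. For $0<t\le1/8$, it follows that
\begin{align*}
-f''(t)&\ge\eta^3\int_0^1|L''(\eta(v+t))|\,dv-\eta^3\int_1^\ell|L''(\eta(v+t))|\,dv\\
&\ge\eta^2\big(L'(\eta t)-2L'(\eta(1+t))\big)\ge\eta\Big(\frac1t-\frac4{1+t}\Big)\ge4\eta.
\end{align*}
Thus $f(0)-2f(1/16)+f(1/8)\le-\eta/64$, and we can choose $t$ with $|f(t)|\ge\eta/256$.

For both functions, $|\int_0^\delta hL|\le\frac12\int_0^\delta|L|=\frac12\int_\delta^1L$. We can therefore choose $b\in[-1/2,1/2]$ so that $\kappa(h_w)+\kappa(h_{w'})=0$. The two values are then $\pm\kappa_0$ with $\kappa_0\ge\eta/512$, and we name the laws $P_\pm$ accordingly. Finally, for any law on two points,
$$\E_\xi T_s(x_+,\xi)-\E_\xi T_s(x_-,\xi)=\tfrac12\sgn(s(x_+)-s(x_-)).$$
Since $\E[\I\{X=x_\pm\}L(U)]=\pm\kappa(h)/2$, the first assertion follows from Lemma \ref{lem:cov}. \qed

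\subsection*{Proof of Proposition \ref{prop:dev}}
\noindent{\bf Maximal inequalities.} Let $\mathcal A$ be the class of preimages of half-lines by elements of $\So$. It is closed under complements and has VC dimension at most $2V+1$. We use two standard bounds. First, for i.i.d.\ pairs $(w_i,X_i)$ with real weights $w_i$,
\begin{equation}\label{eq:M1}
\E\sup_{A\in\mathcal A}\Big|\frac1M\sum_{i=1}^Mw_i\I\{X_i\in A\}-\E[w_1\I\{X_1\in A\}]\Big|\le C\|w_1\|_2\sqrt{V/M},
\end{equation}
by \cite[Theorems 2.6.4 and 2.14.1]{VW96}. Second, let $\widehat R$ be the empirical law of $M$ independent draws from a law $R$, and let $V/M\le\alpha\le1$. Then
$$
\Big\|\sup_{A\in\mathcal A:\,R(A)\le\alpha}|\widehat R(A)-R(A)|\Big\|_2\le C\sqrt{\alpha V/M}\,\log(e/\alpha).
$$
Indeed, \cite[Corollary 5.1]{CCK14} bounds the first moment by $C\sqrt{\alpha V\log(e/\alpha)/M}+CV\log(e/\alpha)/M$. By the Hoffmann-J{\o}rgensen inequality \cite[Proposition A.1.6]{VW96}, the $L_2$ norm is at most $C$ times the first moment plus $C/M$.

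Group the sets by the dyadic order of $R(A)+V/M$. Since $\alpha^{1/4}\log(e/\alpha)$ is summable over dyadic $\alpha\le1$, we obtain
\begin{equation}\label{eq:M2}
Z(R,M):=\sup_{A\in\mathcal A}\frac{|\widehat R(A)-R(A)|}{(R(A)+V/M)^{1/4}},\qquad\|Z(R,M)\|_2\le C\sqrt{V/M}.
\end{equation}
This also holds, trivially, when $M<V$.

\medskip
\noindent{\bf From sets to ranks.} For $0<t<1$, let $\chi_t(x)=\Pb_\xi\{T_s(x,\xi)\le t\}$. This function is a convex combination of the indicators of two lower level sets of $s$, and $\int\chi_t\,dQ=t$. Let $\gamma\in\{0,1/4\}$, and let $\mu$ be a signed measure of total mass zero with $|\mu(A)|\le D(Q(A)+\eps^2)^\gamma$ on $\mathcal A$. By concavity, applied to $\chi_t$ and to $1-\chi_t$, we have $|\int\chi_t\,d\mu|\le D(\min\{t,1-t\}+\eps^2)^\gamma$. For $\varphi\in C^1([0,1])$ we have $\E_\xi\varphi(T_s(x,\xi))=\varphi(1)-\int_0^1\varphi'(t)\chi_t(x)\,dt$. Hence, for all $s\in\So$,
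\begin{equation}\label{eq:layer}
\Big|\int\varphi(T_s)\,d\mu\Big|\le D\int_0^1|\varphi'(t)|\,(\min\{t,1-t\}+\eps^2)^\gamma\,dt.
\end{equation}
Here and below, integration over $\xi$ is implicit.

Let $Q_j$ be the law of $X_{[j]}$, and let $\widehat Q_j$ be its empirical version over the $N$ lists. Their averages over $j$ are $Q$ and $\widehat Q$. The measures $\nu=m^{-1}\sum_ja_jQ_j$ and $\widehat\nu=m^{-1}\sum_ja_j\widehat Q_j$ have total mass $\int g=0$, and
\begin{equation}\label{eq:split}
\widehat W(s)-W(s)=\int\Lambda(T_s)\,d(\widehat\nu-\nu)+\int\big(\Lambda(\widehat T_s)-\Lambda(T_s)\big)\,d\widehat\nu.
\end{equation}

\noindent{\bf The case $\Lambda(t)=t$.} The logarithmic moments of the Beta distribution give
$$
\E L(U_{(j)})=\sum_{l=1}^{j-1}\frac1l-\sum_{l=1}^{m-j}\frac1l,\qquad
\operatorname{Var}L(U_{(j)})=\sum_{l\ge j}\frac1{l^2}+\sum_{l>m-j}\frac1{l^2}\le\frac2j+\frac2{m+1-j}.
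$$
Consecutive means differ by $m/(j(m-j))$. The polynomial $\sum_j\E L(U_{(j)})\,b_j$ therefore has derivative $\sum_{j=1}^{m-1}\binom mju^{j-1}(1-u)^{m-j-1}=g_m'(u)$. It also has integral zero, so $a_j^0=\E L(U_{(j)})$.

In list $i$, write $a_j=L(U_{i,(j)})+e_{i,j}$, and split $\widehat\nu-\nu$ accordingly. The first part does not depend on the order within the lists. It is a centered average over $n$ i.i.d.\ observations with the square integrable weight $L(U)$, so \eqref{eq:M1} applies with $M=n$. For the second part, apply \eqref{eq:M1} with $M=N$ separately for each $j$. The variance bound gives $m^{-1}\sum_j\|e_{1,j}\|_2\le B+C/\sqrt m$. Altogether,
$$\E\sup_{A\in\mathcal A}|\widehat\nu(A)-\nu(A)|\le C\big(\eps+B\sqrt{V/N}\big).$$
By \eqref{eq:layer} with $\gamma=0$, this controls the first term of \eqref{eq:split}. For the second term, we have $|\widehat T_s-T_s|\le\sup_{A\in\mathcal A}|\widehat Q(A)-Q(A)|$, which has mean at most $C\eps$. Moreover, the total mass of $|\widehat\nu|$ is at most $m^{-1}\sum_j|a_j|\le\E|L(U)|+B$. This proves the first assertion.

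\medskip
\noindent{\bf Tuning A.} Here $B=2/\sqrt m$, so the linear part of $\Lambda$ contributes at most $C\eps$. We now bound \eqref{eq:split} with $\log(t+\eps^2)$ in place of $\Lambda(t)$. The function $\log(1-t+\eps^2)$ is treated in the same way by taking complements.

Since $Q_j(A)+V/N\le m(Q(A)+\eps^2)$, \eqref{eq:layer} applies to $\widehat\nu-\nu$ with $\gamma=1/4$ and
$$D=m^{-3/4}\sum_j|a_j|\,Z(Q_j,N),\qquad\E D\le Cm^{1/4}\sqrt{V/N}=Cm^{3/4}\eps.$$
The first term of \eqref{eq:split} is then at most $D\int_0^1t^{-3/4}dt=4D$ in absolute value.

For the second term, put $Z=Z(Q,n)$, $v=T_s+\eps^2$ and $\widehat v=\widehat T_s+\eps^2$. By \eqref{eq:T} and concavity, $|\widehat v-v|\le Zv^{1/4}$. Thus
$$
|\log\widehat v-\log v|\le\frac{|\widehat v-v|}{\sqrt{v\widehat v}}\le Z\big(v^{-3/4}+\widehat v^{\,-3/4}\big).
$$
The variable $\widehat T_s$ is uniform under $\widehat Q$, so $\int\widehat v^{\,-3/4}d\widehat Q\le4$. Likewise $\int v^{-3/4}dQ\le4$, and \eqref{eq:layer} applied to $\widehat Q-Q$ gives $\int v^{-3/4}d\widehat Q\le4+2Z/\eps$. Finally, $\max_j|a_j|\le3\sqrt m$, so $|\widehat\nu|\le3\sqrt m\,\widehat Q$. The second term is therefore at most $3\sqrt m\,Z(8+2Z/\eps)$, whose mean is at most $C\sqrt m\,\eps$ by \eqref{eq:M2}.

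Both bounds are uniform in $s$. After multiplication by the factor $1/m$ in $\Lambda$, their means are at most $C\eps$. \qed

\subsection*{Proof of Proposition \ref{prop:transfer}}
Let $\Delta=C_{s^*}-C_s$, and define $\chi_t$ and $\chi_t^*$ as above for $s$ and $s^*$. By \eqref{eq:T},
\begin{equation}\label{eq:order}
\chi_t^*(x)>0,\ \chi_t^*(x')<1\ \Rightarrow\ s^*(x)\le s^*(x').
\end{equation}
We have $\Delta(t,u)=\int(\chi_t^*-\chi_t)(x)F_x(u)\,Q(dx)$. The measures $\mu_t=(\chi_t^*-\chi_t)_+Q$ and $\mu_t'=(\chi_t-\chi_t^*)_+Q$ have the same mass $\alpha_t$. If $\alpha_t=0$, then $\Delta(t,\cdot)=0$. Otherwise
\begin{equation}\label{eq:pairs}
\Delta(t,u)=\frac1{\alpha_t}\iint\big(F_x(u)-F_{x'}(u)\big)\,\mu_t(dx)\,\mu_t'(dx'),
\end{equation}
and \eqref{eq:order} applies to the pairs in this integral. By \eqref{eq:opt}, $0\le\Delta(t,u)\le u$. Lemma \ref{lem:cov} now shows that $s^*$ maximizes the $\iauc$, and that
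$$
\mathcal E(s)=\iint\frac{\Delta(t,u)}{u(1-u)}\,dt\,du,\qquad\Gamma=\iint\Delta(t,u)\Lambda'(t)g'(u)\,dt\,du.
$$
Since $\Lambda'\ge1$ and $g'\ge g_m'\ge0$, the last integrand is nonnegative.

On $[1/m,1-1/m]$, convexity gives $u^m+(1-u)^m\le1/4+1/e\le2/3$. By \eqref{eq:gr}, these thresholds contribute at most $3\Gamma$ to $\mathcal E(s)$. Hence
\begin{equation}\label{eq:three}
\mathcal E(s)\le3\Gamma+2E_-+2E_+,\qquad E_-=\int_0^1\!\!\int_0^{1/m}\frac{\Delta(t,u)}u\,du\,dt,
\end{equation}
where $E_+$ is defined in the same way with $\Delta(1-t,1-u)$. Replacing $(s,s^*,U,\xi)$ by $(-s,-s^*,1-U,1-\xi)$ exchanges $E_-$ and $E_+$, and it preserves $\Gamma$, \eqref{eq:opt} and \eqref{eq:lr}. It thus suffices to bound $E_-$.

Put $G(t)=\int_0^{1/m}\Delta(t,u)\,du$. For $u\le1/m$, we have $g'(u)\ge m^{3/2}(1-1/m)^{m-1}\ge m^{3/2}/3$. Therefore
\begin{equation}\label{eq:G}
\int_0^1G(t)\Lambda'(t)\,dt\le3\Gamma m^{-3/2}.
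\end{equation}

\noindent{\bf Under \eqref{eq:opt}.} For any $\delta>0$, bound $\Delta/u$ by $1$ when $u\le\delta$ and by $\Delta/\delta$ otherwise. This gives $E_-\le\delta+3\Gamma m^{-3/2}/\delta$. Optimizing over $\delta$ yields $E_-\le2\sqrt{3\Gamma}\,m^{-3/4}$. The first bound follows from \eqref{eq:three}, since $8\sqrt3<14$.

\medskip
\noindent{\bf Under \eqref{eq:lr}.} In this case an error at a low threshold persists at higher ones. We claim that
\begin{equation}\label{eq:persist}
\Delta(t,v)\ge(1-v/t)\,\Delta(t,u)\qquad\text{for }u\le v.
\end{equation}
Take a pair $(x,x')$ as in \eqref{eq:order}, and write $\bar F=1-F$. Integrating \eqref{eq:lr} over $(u,v]\times(v,1]$ gives $\bar F_x(v)\bar F_{x'}(u)\le\bar F_x(u)\bar F_{x'}(v)$. Consequently
$$
F_x(v)-F_{x'}(v)\ge\bar F_{x'}(u)\big(F_x(v)-F_{x'}(v)\big)\ge\bar F_{x'}(v)\big(F_x(u)-F_{x'}(u)\big).
$$
By \eqref{eq:order} and \eqref{eq:opt}, we also have $tF_{x'}(v)\le\int\chi_t^*(y)F_y(v)\,Q(dy)\le v$. Thus $\bar F_{x'}(v)\ge1-v/t$, and \eqref{eq:persist} follows from \eqref{eq:pairs}.

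Let $\beta=\min\{1/m,t/2\}$. For $u\le\beta/2$, integrating \eqref{eq:persist} over $v\in[\beta/2,\beta]$ gives $\Delta(t,u)\le4G(t)/\beta$. We use this bound for $\eps<u\le\beta/2$. We use $\Delta\le u$ for $u\le\eps$, and $1/u\le2/\beta$ for $u>\beta/2$. This yields
$$
\int_0^{1/m}\frac{\Delta(t,u)}u\,du\le\eps+\frac{4G(t)}\beta\log\frac e\eps.
$$
If $t\ge\eps^2$, then $1/\beta\le m+4/(t+\eps^2)\le4m\Lambda'(t)$. If $t<\eps^2$, we simply bound the left-hand side by $1$. With \eqref{eq:G}, we obtain
$$E_-\le2\eps+48\,m^{-1/2}\,\Gamma\log(e/\eps),$$
and \eqref{eq:three} gives the second bound. \qed

\subsection*{Proof of Theorem \ref{thm:main}}
The lower bounds are those of Proposition \ref{prop:lower}. For the upper bounds, use Tuning A. Since $s^*\in\So$, we have $W(s^*)-W(\widehat s)\le2\sup_{\So}|\widehat W-W|$, whose mean is at most $C\eps$ by Proposition \ref{prop:dev}. Proposition \ref{prop:transfer} and Jensen's inequality complete the proof. \qed

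\subsection*{Proof of Theorem \ref{thm:all}}
\noindent{\bf Lower bound.} The term $c\eps$ comes from Proposition \ref{prop:lower}. Apply Proposition \ref{prop:deck} to two shattered points, so that $\So$ contains both strict orderings of them. For every $s$, the regrets under $P_+$ and $P_-$ are then nonnegative and sum to $\kappa_0/2$. By the choice of $k$, the laws of the $N$ lists are either equal or within $N2^{-k-1}\le1/4$ in total variation. One of the two expected regrets is therefore at least $\kappa_0/8$.

\medskip
\noindent{\bf Upper bound.} Use Tuning B, and note that $q\ge m/(4J)$ and $J\ge ck'$. The polynomials $p_l$ are orthogonal with $\int_0^1p_l^2=1/(2l+1)$. Hence $p(1)=1$, $\int_0^1p^2=J^{-2}$ and $\sum_l\rho_l=1$. By \eqref{eq:gr},
$$u(1-u)g'(u)=1-\rho(u^q)-\rho((1-u)^q).$$
Since $|\auc_u(s)-\frac12|\le\frac12$ and $\rho\ge0$ on $[0,1]$, \eqref{eq:weights} gives, for every $s$,
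$$
\big|\iauc(s)-\tfrac12-W(s)\big|\le\int_0^1\rho(u^q)\,du=\frac1q\int_0^1z^{1/q}p(z)^2\,dz\le\frac1{qJ^2}\le\frac4{mJ}.
$$

It remains to bound $B$. If $J=1$, then $g=g_m$ and $B=0$. Suppose that $J\ge2$, so that $N/V\ge e^{16(J-1)}$. Give the polynomial $\sum_j\alpha_jb_j$ the norm $m^{-1}\sum_j|\alpha_j|$. For $i<m$, the polynomials $u^i$ and $(1-u)^i$ have nonnegative coefficients in this basis, so their norm is their integral $1/(i+1)$. For $r\le m$, the norm of $g_m-g_r$ is thus at most $\sum_{i\ge r}2/(i(i+1))=2/r$.

The monomial coefficients of $p_l$ have absolute sum $\sum_i\binom li\binom{l+i}i\le\sum_i\binom li2^{l+i}=6^l$. Since $p$ is a convex combination of $p_0,\ldots,p_{J-1}$, we get $\sum_l|\rho_l|\le36^{J-1}$. Hence
$$
B\sqrt{\frac VN}\le\frac2q\,36^{J-1}e^{-8(J-1)}\le\frac{8J}m\,e^{-4(J-1)}\le\frac8{mJ}.
$$
By Proposition \ref{prop:dev}, $\E\sup_{\So}|\iauc-\frac12-\widehat W|\le C(\eps+1/(mJ))$. The regret of $\widehat s$ is at most twice this supremum, which proves the theorem. \qed

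\end{document}
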